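# R without P and Q: Solving Confounded Inverse Reinforcement Learning using Anchor Actions and Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study infinite-horizon inverse reinforcement learning when the agent acts on a state that the analyst does not fully observe. The hidden part may have any dimension, persist indefinitely, and respond to the agent's actions. We assume an anchor action and one instrument: a randomized, transitory bonus added to the payoff of each action. We prove that these identify the conditional mean reward with no restriction on the hidden process. For rewards that are linear in observed features, we estimate the reward and the temperature with error $O(T^{-1/2})$ from one trajectory of length $T$, uniformly over all hidden processes. The method estimates no policy, $Q$-function or transition law, and needs no coverage, completeness or mixing condition. With Gaussian shocks it is a linear instrumental-variable regression, and the bonus may be arbitrarily small. With Gumbel shocks the bonus may have arbitrarily small variance, but we prove that no estimator attains this rate if the bonus is bounded.

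## 1 Introduction

Inverse reinforcement learning (IRL) infers an agent's reward function from its decisions (Ng and Russell, 2000). Economists study the same problem as dynamic discrete choice (DDC) (Rust, 1987). Both fields face two central obstacles: identification and the curse of dimensionality (Rawat and Rust, 2026).

An ***anchor action*** with known reward resolves identification when the state is fully observed (Hotz and Miller, 1993; Magnac and Thesmar, 2002). The PQR method of Geng et al. (2020) builds on this by estimating the policy, then the $Q$-function, then the reward. The last two steps use the logarithm of the policy at the agent's true state. That quantity is hard to learn when the state is large, and it is unavailable when part of the state is an ***unobserved confounder***. Geng et al. meet this problem in their airline study, where one carrier appears to be attracted by competition. They leave open how to combine their method with instrumental variables.

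This work gives a solution. The instrument is a random one-period bonus on each action, such as a randomized coupon or subsidy. The key observation is that the entropy of a policy, although nonlinear in the choice probabilities, is a *linear* functional of their response to the bonus. Linear functionals survive averaging over hidden states, and a single observed action estimates them without bias. We thus obtain Bellman equations in which the policy does not appear.

Our contributions are the following.

- **Identification.** The conditional mean reward is identified under arbitrary hidden states, which may enter both payoffs and transitions (Theorem 1). Estimating it reduces to supervised regression (Theorem 2).
- **Parametric rate.** Our main result is that linear rewards and the temperature can be estimated at rate $T^{-1/2}$, with a constant independent of the state space and the transition law (Theorem 3). For features of the current observation, the only rank condition is that they are not collinear.
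- **Necessity.** Without the bonus, even the sign of a reward is unidentified. With a bounded bonus, the parametric rate is attainable under Gaussian shocks and unattainable under Gumbel shocks (Theorem 4).

## 2 Confounded Energy-Based Modeling

The full state $x_t$ lies in an arbitrary standard Borel space $\mathcal X$. The action set $\mathcal A$ has $K\ge2$ elements, and the discount factor $\gamma\in(0,1)$ is known. At time $t$ the agent sees $x_t$, a bonus $z_t\in\mathbb R^K$ and a private shock $\varepsilon_t\in\mathbb R^K$. It maximizes
$$
\mathbb E\sum_{t\ge0}\gamma^t\big[r(x_t,a_t)+z_{t,a_t}+\alpha\,\varepsilon_{t,a_t}\big].
$$
The reward satisfies $|r|\le R$. The temperature $\alpha$ is unknown and lies in a known interval $[\alpha_0,\alpha_1]\subset(0,\infty)$.

Let $\mathcal F_t$ be generated by $x_t$ and all variables dated before $t$. We assume the following throughout.

- The vectors $z_t$ and $\varepsilon_t$ are independent of each other and jointly independent of $\mathcal F_t$.
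- The bonus has a known density $f$ with finite mean. The shock has a fixed density and mean zero.
- Given $\mathcal F_t,z_t,\varepsilon_t,a_t$, the next state has law $\mathrm P(\cdot\mid x_t,a_t)$.

These conditions make $z_t$ an instrument: it is random, and it affects the future only through the action.

The analyst sees a function $s_t=s(x_t)$ of the state. The demonstrations are
$$
\mathbb X=\{s_0,z_0,a_0,\dots,s_{T-1},z_{T-1},a_{T-1},s_T\}.
$$
The space $\mathcal X$, the kernel $\mathrm P$ and the initial law are unknown and unrestricted.

Write $\mathrm P_aF(x)=\int F\,d\mathrm P(\cdot\mid x,a)$. For $q\in\mathbb R^K$, let
$$
W(q)=\mathbb E\max_a(q_a+\alpha\varepsilon_a),\qquad \pi_a(q)=\mathbb P\big(a\text{ attains this maximum}\big).
$$

**Lemma 1** (Summary of Rust, 1987, 1994). *We have $\nabla W=\pi$. The equations*
$$
Q(x,a)=r(x,a)+\gamma \mathrm P_aV(x),\qquad V(x)=\mathbb E_z\,W(Q(x,\cdot)+z) \tag{1}
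$$
*have a unique bounded solution. The optimal agent satisfies $\mathbb P(a_t=a\mid\mathcal F_t,z_t)=\pi_a(Q(x_t,\cdot)+z_t)$.*

By (1), both $|Q|$ and $|V|$ are at most
$$
B:=\frac{R+\mathbb E|z|_\infty+\alpha_1\mathbb E|\varepsilon|_\infty}{1-\gamma}.
$$

We say the shocks are ***Gumbel*** if their coordinates are independent centered standard Gumbel variables. Then $W(q)=\alpha\log\sum_ae^{q_a/\alpha}$, and the agent follows the energy-based policy of Geng et al. (2020) on the state $(x,z)$. We say the shocks are ***Gaussian*** if $\varepsilon\sim N(0,I)$. This is the dynamic probit model.

## 3 Related Models

We compare this setting with those studied in machine learning and in economics.

### 3.1 Inverse Reinforcement Learning

The error bound of Geng et al. (2020) requires a uniformly accurate log-policy and a concentrability condition. Van der Laan, Kallus and Bibaut (2025) allow more general normalizations and weaker policy errors. Their bound involves the policy error, an inherent Bellman error and coverage coefficients. Van der Laan, Bibaut and Kallus (2025) develop efficient inference. Kang et al. (2025) avoid estimating transitions by fitting a realizable $Q$-class. All of these methods observe the state and learn an auxiliary function on it.

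Work on confounded imitation (Swamy et al., 2022; Ruan et al., 2023) seeks a good policy rather than the true reward. Our moment conditions are related to the first-order conditions of Pirotta and Restelli (2016), who need a parametric model of the expert's policy. Here the known density $f$ takes the place of that model.

### 3.2 Dynamic Discrete Choice

Point identification with persistent unobservables is known for finitely many types (Kasahara and Shimotsu, 2009), and for a scalar latent Markov state under injectivity conditions (Hu and Shum, 2012). Heckman and Navarro (2007) allow general dependence in finite-horizon stopping problems by using covariates with large support. Berry and Compiani (2023) use instruments and in general obtain identified sets.

The closest estimator is the linear regression of Kalouptsidi, Scott and Souza-Rodrigues (2021), which leaves market-level states unmodeled. It requires finite dependence, and choice probabilities measured from many agents who share the same hidden state. We require neither, but we do require the bonus.

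Several of our tools have earlier sources.

- An additive payoff shifter is a special regressor in the sense of Lewbel (2000); see also Honoré and Lewbel (2002). Theorem 1 combines this idea with identification at infinity and the Hotz–Miller representation.
- Recovering utility by integrating choice probabilities is the envelope argument of Myerson (1981). D'Haultfœuille and Maurel (2013) use a related identity in a static Roy model.
- Lemma 2 is an instance of Stein's identity (Stein, 1981) and its version for infinitely divisible laws (Arras and Houdré, 2019).
- Our weighted returns resemble per-decision importance sampling (Precup et al., 2000), with signed weights as in Arcidiacono and Miller (2019).

To our knowledge, the resulting Bellman equations, the uniform parametric rate, and the separation between the two shock laws are new.

## 4 Instrumented Reward Estimation

This section constructs the estimator, and Section 5 analyzes it. All proofs are in the Supplements.

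### 4.1 Anchor-Action and Instrument Assumptions

**Assumption 1.** There is a known action $a^A$ with $r(x,a^A)=0$ for all $x$.

**Assumption 2.** We have $\mathbb E|z|^2<\infty$, and one of the following holds.

- *Gaussian case.* The shocks are Gaussian, $f$ is $C^\infty$, and $(1+|z|)\,\partial^{\mathbf j}f/f\in L^2(f)$ for every multi-index $\mathbf j$.
- *Gumbel case.* The shocks are Gumbel, $f>0$, and for some $\kappa$ we have $|\log f(z+v)-\log f(z)|\le\kappa\log(1+|v|)$ for all $z,v$.

The Gaussian case allows normal bonuses. It also allows independent coordinates with density proportional to $\exp(-1/(1-u^2/\tau^2))$ on $(-\tau,\tau)$, for any $\tau>0$. The Gumbel case allows independent Student coordinates of any scale with more than two degrees of freedom.

We call $\gamma,K,R,\alpha_0,\alpha_1,f$ and the shock family the ***design constants***. They do not involve $\mathcal X$ or $\mathrm P$.

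### 4.2 Entropy Estimation

Let $e_a$ be the $a$-th unit vector and let $S^vF(q)=F(q+v)$. We attach a known weight to each shift and each derivative:
$$
(S^v)^\sharp(z)=\frac{f(z-v)}{f(z)},\qquad (\partial^{\mathbf j})^\sharp(z)=(-1)^{|\mathbf j|}\frac{\partial^{\mathbf j}f(z)}{f(z)}.
$$
We extend $\sharp$ linearly to sums and integrals of such operators. Only shifts are used in the Gumbel case, and only derivatives in the Gaussian case. For the operators $L$ below, a change of variables or an integration by parts gives
$$
\mathbb E_z[L^\sharp(z)F(q+z)]=\mathbb E_z[(LF)(q+z)]. \tag{2}
$$
In particular,
$$
\mathbb E\big[L^\sharp(z_t)\mathbf 1\{a_t=a\}\mid\mathcal F_t\big]=\mathbb E_z\big[(L\pi_a)(Q(x_t,\cdot)+z)\big]. \tag{3}
$$
One action therefore estimates a linear functional of the policy at the hidden state.

For a trial temperature $\beta\in[\alpha_0,\alpha_1]$, define
$$
L_{\beta,a}=\beta^2\partial_a\quad\text{(Gaussian)},\qquad L_{\beta,a}=\int_0^\infty\frac{S^{ve_a}-I}{e^{v/\beta}-1}\,dv\quad\text{(Gumbel)}.
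$$

**Lemma 2.** *For both shock laws,*
$$
W(q)-\sum_aq_a\pi_a(q)=\sum_a(L_{\alpha,a}\pi_a)(q).
$$

The left side is the expected scaled shock of the chosen action. In the Gumbel case it equals $\alpha$ times the entropy of the policy. By (3), its average over the bonus has the unbiased estimator $L_{\alpha,a_t}^\sharp(z_t)$.

For example, with Gaussian shocks and $z\sim N(0,\tau^2I)$, this estimator is $\alpha^2z_{t,a_t}/\tau^2$. Selection on the observed bonus measures selection on the unobserved shock.

### 4.3 Value Estimation

We next construct weights that imitate a large bonus $M$ on an action $b$. In the Gumbel case, let
$$
D_b=S^{Me_b},\qquad J_b=\int_0^MS^{ve_b}\,dv .
$$
In the Gaussian case, use Taylor polynomials of order $m$:
$$
D_b=\sum_{j=0}^m\frac{M^j}{j!}\partial_b^j,\qquad J_b=\sum_{j=1}^m\frac{M^j}{j!}\partial_b^{j-1}.
$$
In both cases $D_b=I+J_b\partial_b$. We add an index $*$ for the agent's own behavior, with $D_*=I$ and $J_*=0$.

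**Definition 1.** For $b\in\mathcal A\cup\{*\}$, let
$$
w_b=D_b^\sharp,\qquad c_{b,\beta}(z,a)=w_b(z)\,z_a+(D_bL_{\beta,a})^\sharp(z)-J_b^\sharp(z)\mathbf 1\{a=b\}.
$$

**Lemma 3.** *Under Assumption 2, for every $b\in\mathcal A\cup\{*\}$,*
$$
V(x_t)=\mathbb E\Big[c_{b,\alpha}(z_t,a_t)+w_b(z_t)\big(r(x_t,a_t)+\gamma V(x_{t+1})\big)\,\Big|\,\mathcal F_t\Big].
$$

These are $K+1$ exact Bellman equations for the same function $V$. Their coefficients are known functions of $\alpha$ and the data. We can therefore eliminate $V$ by unrolling two of them and subtracting.

**Definition 2.** A *trial reward* is a bounded function $\tilde r(s,a,s')$ that vanishes at $a=a^A$. Write $\tilde r_t=\tilde r(s_t,a_t,s_{t+1})$. Fix $k\ge0$. Given $b\in\mathcal A\cup\{*\}$, put $b_0=b$, then $b_1=\dots=b_k=a^A$, and $b_j=*$ for $j>k$. Define
$$
U_t^b(\tilde r,\beta)=\sum_{j\ge0}\gamma^j\Big(\prod_{i<j}w_{b_i}(z_{t+i})\Big)\Big[c_{b_j,\beta}(z_{t+j},a_{t+j})+w_{b_j}(z_{t+j})\,\tilde r_{t+j}\Big] \tag{4}
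$$
and $Z_t^b=U_t^b-U_t^{a^A}$.

The return $U_t^b$ imitates taking $b$ once, then the anchor $k$ times, and then following the agent. The anchor steps remove most of the influence of later trial rewards. Since $w_*=1$, the remaining steps add no further weights, so the variance is finite.

To make this precise, define the errors
$$
\delta(x,a)=\int\tilde r(s(x),a,s(x'))\,\mathrm P(dx'\mid x,a)-r(x,a),\qquad \Delta=\|\delta\|_\infty+|\beta-\alpha|,
$$
and the functions
$$
p_b(a\mid x)=\mathbb E_z[(D_b\pi_a)(Q(x,\cdot)+z)],\qquad h_b(x,\beta)=\sum_a\mathbb E_z[(D_bL_{\beta,a}\pi_a)(Q(x,\cdot)+z)].
$$
Here $\pi$ and $Q$ are always the true ones. In particular, $p_*(\cdot\mid x)$ is the agent's action distribution at $x$.

**Lemma 4.** *Let Assumptions 1 and 2 hold. For every $\eta>0$ there are $(M,m,k)$, depending only on $\eta$ and the design constants, such that for every trial reward, every $\beta$ and every $b\in\mathcal A$,*
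$$
\big|\mathbb E[Z_t^b\mid\mathcal F_t]-\delta(x_t,b)\big|\le\eta\Delta, \tag{5}
$$
$$
\Big|\mathbb E[Z_t^*\mid\mathcal F_t]-\sum_ap_*(a\mid x_t)\delta(x_t,a)-h_*(x_t,\beta)+h_*(x_t,\alpha)\Big|\le\eta\Delta. \tag{6}
$$

Thus $Z_t^b$ behaves like a regression residual for the reward of action $b$. Its bias is proportional to the error of the trial parameters, so it vanishes at the truth. This is why $(M,m,k)$ need not grow with $T$.

### 4.4 Reward Estimation

**Assumption 3.** There is a known feature map $\phi(s,a,s')\in\mathbb R^d$, with $|\phi|\le1$ and $\phi(s,a^A,s')=0$, such that for some $|\theta^*|\le R$,
$$
r(x,a)=\theta^{*\top}\bar\phi(x,a),\qquad \bar\phi(x,a):=\int\phi(s(x),a,s(x'))\,\mathrm P(dx'\mid x,a).
$$

The hidden state may still affect the current expected payoff. For example, an airline may enter a market because of a private demand forecast, while the analyst sees only the traffic realized after entry.

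Choose a function $\psi(s,a)\in\mathbb R^{d'}$ with $|\psi|\le1$. When $\phi$ does not depend on $s'$, take $\psi=\phi$.

**Definition 3.** Let $\hat Z_t^b(\theta,\beta)$ be $Z_t^b(\theta^\top\phi,\beta)$ with all terms $t+j\ge T$ omitted from (4). Define
$$
\hat g(\theta,\beta)=\frac1T\sum_{t<T}\Big(\sum_{b\in\mathcal A}\psi(s_t,b)\hat Z_t^b(\theta,\beta),\ \hat Z_t^*(\theta,\beta)\Big)\in\mathbb R^{d'+1},
$$
$$
(\hat\theta,\hat\alpha)\in\operatorname*{arg\,min}_{|\theta|\le R,\ \beta\in[\alpha_0,\alpha_1]}|\hat g(\theta,\beta)|. \tag{R-Estimator}
$$

### 4.5 Full Algorithm

> **Algorithm 1: Instrumented Reward Estimation**
>
> **Input:** $\mathbb X$, $\phi$, $\psi$, the design constants, and $(M,m,k)$.
>
> 1. Evaluate the weights of Definition 1 at each $(z_t,a_t)$.
> 2. Accumulate the returns (4) backward in time.
> 3. Form $\hat g$ and solve (R-Estimator).
>
> **Output:** $\hat\theta$ and $\hat\alpha$.

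In the Gaussian case $\hat g$ is affine in $(\theta,\beta^2)$. The algorithm then runs in time linear in $T$ and ends with one constrained least-squares problem. In the Gumbel case it also needs a one-dimensional search over $\beta$.

## 5 Theoretical Analysis

We first consider rewards that depend arbitrarily on the hidden state. We then give the parametric rate and examine the role of the instrument.

### 5.1 Identification with Arbitrary Confounders

Let $\mathcal H_t$ be generated by the observed history $(s_0,z_0,a_0,\dots,s_t)$.

**Theorem 1.** *Fix $\gamma$ and $f$. Consider either of the following classes of models satisfying Assumption 1:*

1. *$f>0$ on $\mathbb R^K$, and the shock density is unknown;*
2. *$f>0$ on some open ball, and the shocks are Gumbel or Gaussian.*

*Two models in the class that give the same law to $(s_t,z_t,a_t)_{t\ge0}$ have the same $\mathbb E[r(x_t,a)\mid\mathcal H_t]$ for all $t$ and $a$.*

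If the reward depends only on $(s,a)$, it is therefore identified at almost every observed state. Otherwise we recover the regression function that direct reward measurements would provide. Separating a causal effect of $s$ from a correlated hidden payoff is then an ordinary static instrumental-variable problem.

The next result is a finite-sample counterpart.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\eta>0$. There are $\ell$ and $C$, depending only on $\eta$ and the design constants, with the following properties.*

*(a) There are labels $Y_t^b$, which are known functions of $(z_i,a_i)_{t\le i<t+\ell}$, such that*
$$
|Y_t^b|\le C,\qquad \big|\mathbb E[Y_t^b\mid\mathcal F_t]-r(x_t,b)\big|\le\eta .
$$

*(b) Let $\mathcal R$ be a finite class of functions of $(s,a)$ bounded by $R$, and let $T\ge2\ell$. Let $\|\cdot\|_T^2$ be the mean square over $0\le t\le T-\ell$ and $b\in\mathcal A$. If $\hat r$ minimizes $\|\rho-Y\|_T$ over $\rho\in\mathcal R$, then with probability at least $1-\zeta$,*
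$$
\|\hat r-r\|_T^2\le\min_{\rho\in\mathcal R}\|\rho-r\|_T^2+4R\eta+C\sqrt{\frac{\log(2|\mathcal R|/\zeta)}T}.
$$

Only the reward class enters this bound. The policy and the $Q$-function may be arbitrarily complex.

### 5.2 Estimation Error with Unknown Transitions

Define
$$
\Sigma_T=\frac1T\sum_{t<T}\sum_{b\in\mathcal A}\psi(s_t,b)\bar\phi(x_t,b)^\top,\qquad \sigma_{\min}(\Sigma_T)=\min_{|v|=1}|\Sigma_Tv| .
$$
When $\phi$ does not depend on $s'$, this is the observed Gram matrix of the features.

**Theorem 3.** *Let Assumptions 1–3 hold and let $\lambda>0$. There are $(M,m,k)$ and $C$, depending only on $\lambda$ and the design constants, such that for every state space, transition law, initial law and $T\ge1$,*
$$
\mathbb E\Big[\big(|\hat\theta-\theta^*|+|\hat\alpha-\alpha|\big)^2\,\mathbf 1\{\sigma_{\min}(\Sigma_T)\ge\lambda\}\Big]\le\frac CT .
$$

This is the usual rate of a static parametric choice model. Here it holds even if no state is ever visited twice and the hidden process never mixes. A fully observed state of very high dimension is a special case, since $s_t$ need only contain what enters the features.

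The worst-case constant from our proof is large. It grows at least exponentially in $1/(1-\gamma)$ and diverges as the bonus shrinks. We do not claim that this dependence is optimal.

**Remark 1.** Large $(M,m,k)$ serve only to guarantee that the moments are informative in every environment. By (8) below, the moments are valid for any choice. In the Gaussian case, let $\hat{\mathcal J}$ be the observed Jacobian of $\hat g$ in $(\theta,\beta^2)$. The error in $(\theta,\alpha^2)$ is at most $2|\hat g(\theta^*,\alpha)|/\sigma_{\min}(\hat{\mathcal J})$. For fixed $(M,m,k)$, Lemma 7 bounds the numerator in $L^2$ by $O((1-\gamma)^{-2}T^{-1/2})$. One may therefore use small values and check their adequacy from the data.

### 5.3 Necessity of the Instrument

**Theorem 4.** *Let $K=2$, and let $\gamma$ and $\alpha$ be known.*

*(a) Suppose there is no bonus. For either shock law and every $C>0$, there is a family of models satisfying Assumptions 1 and 3 for some $R$, with common features and a common law of the demonstrations, in which $\theta_1^*$ takes every value in $[-C,C]$.*

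*(b) Suppose the shocks are Gumbel and $f$ has bounded support, and fix $R>0$. There is $\lambda>0$ such that for every $C$, all large $T$ and every estimator, some model satisfying Assumptions 1 and 3 has*
$$
\mathbb P\big(|\hat\theta-\theta^*|>C/\sqrt T,\ \sigma_{\min}(\Sigma_T)\ge\lambda\big)\ge\tfrac13 .
$$

A smooth bounded bonus therefore identifies the reward under both shock laws, but gives the parametric rate only under the Gaussian one. The difference is visible in Lemma 2. The Gaussian operator is local, while the Gumbel operator involves arbitrarily large shifts.

## 6 Conclusions

An anchor action and a randomized bonus identify conditional mean rewards under arbitrary unobserved states. For linear rewards they give the parametric rate without estimating a policy or a $Q$-function. The results require a transitory additive bonus with known density, finitely many actions, a known discount factor, and an agent with correct beliefs. They do not recover the hidden dynamics, which some counterfactual predictions would also need. Persistent instruments and the optimal dependence on the horizon remain open.

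# Supplements

Section A proves the lemmas of Section 4. Sections B–E prove Theorems 1–4 in order.

## A Theoretical Results for Section 4

### A.1 Auxiliary Lemma on the Weights

Write $n_\beta(v)=(e^{v/\beta}-1)^{-1}$. Both $n_\beta$ and $\partial_\beta n_\beta$ are positive. Uniformly in $\beta\in[\alpha_0,\alpha_1]$, both are $O(1/v)$ near zero and decay exponentially at infinity.

For Gaussian shocks, $\pi_a(q)=\mathbb E\,\mathbf 1_{C_a}(q+\alpha\varepsilon)$, where $C_a$ is the set of vectors whose largest coordinate is $a$. Differentiating the normal density gives
$$
\partial^{\mathbf j}\pi_a(q)=\alpha^{-|\mathbf j|}\,\mathbb E\big[\mathbf 1_{C_a}(q+\alpha\varepsilon)\,\mathrm{He}_{\mathbf j}(\varepsilon)\big],\qquad \|\partial^{\mathbf j}\pi_a\|_\infty\le\alpha_0^{-|\mathbf j|}\sqrt{|\mathbf j|!}. \tag{7}
$$
Here $\mathrm{He}_{\mathbf j}$ is the Hermite polynomial, whose second moment is $\mathbf j!\le|\mathbf j|!$.

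**Lemma 5.** *Let Assumption 2 hold.*

1. *Identity (2) holds for $L\in\{D_b,J_b,D_bL_{\beta,a}\}$ with $F$ any coordinate of $\pi$. It also holds for $L=D_b$ with $F\in\{W,L_{\beta,a}\pi_a\}$.*
2. *The envelope $H(z)=\sup_{b,a,\beta}\big(|w_b(z)|+|c_{b,\beta}(z,a)|+|\partial_\beta c_{b,\beta}(z,a)|\big)$ lies in $L^2(f)$.*
3. *Given $\mathcal F_t$, the $j$-th term of (4) has $L^2$ norm at most $\gamma^j(1+\|\tilde r\|_\infty)\|H\|_2^{k+2}$.*

*Proof.* In the Gumbel case, Assumption 2 gives
$$
|f(z-v)/f(z)-1|\le(1+|v|)^\kappa-1 .
$$
For scalar $v>0$, the right side is integrable against $\sup_\beta(n_\beta+\partial_\beta n_\beta)$. Hence all the weights and their $\beta$-derivatives are bounded, and $H(z)\le C(1+|z|)$. Identity (2) follows from a change of variables and Fubini's theorem.

In the Gaussian case, every weight is a finite linear combination of the functions $\partial^{\mathbf j}f/f$. This gives claim 2. All derivatives of $f$ vanish almost everywhere on $\{f=0\}$, so $(1+|z|)\partial^{\mathbf j}f$ is Lebesgue integrable by Cauchy–Schwarz. By (7), each listed $F$ is smooth, grows at most linearly, and has bounded derivatives. Integration by parts gives (2).

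For claim 3, recall that $w_*=1$, so $H\ge1$. The $j$-th term is bounded by $\gamma^j(1+\|\tilde r\|_\infty)$ times a product of at most $k+2$ factors $H(z_i)$ with distinct $i\ge t$. These factors are independent of each other and of $\mathcal F_t$. ∎

### A.2 Proof of Lemma 2

For Gaussian shocks, the left side equals $\sum_a\mathbb E[\alpha\varepsilon_a\mathbf 1_{C_a}(q+\alpha\varepsilon)]$. By (7), this is $\alpha^2\sum_a\partial_a\pi_a(q)$.

For Gumbel shocks, the left side equals $-\alpha\sum_a\pi_a\log\pi_a$. With $p=\pi_a(q)$,
$$
\pi_a(q+ve_a)-p=\frac{p(1-p)(e^{v/\alpha}-1)}{1-p+pe^{v/\alpha}} .
$$
Substituting $y=e^{-v/\alpha}$ gives
$$
(L_{\alpha,a}\pi_a)(q)=\alpha\int_0^1\frac{p(1-p)}{(1-p)y+p}\,dy=-\alpha p\log p .
$$
Summing over $a$ proves the claim. ∎

### A.3 Proof of Lemma 3

Condition on $\mathcal F_t$ and put $q=Q(x_t,\cdot)$. We compute $\mathbb E_z[w_b(z)W(q+z)]$ in two ways.

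First, $D_bW=W+J_b\pi_b$ because $\partial_bW=\pi_b$; the last term is absent for $b=*$. By (1)–(3), the expectation equals
$$
V(x_t)+\mathbb E\big[J_b^\sharp(z_t)\mathbf 1\{a_t=b\}\mid\mathcal F_t\big].
$$

Second, apply Lemma 2 at $q+z$. By (2) and (3), the expectation equals
$$
\mathbb E\big[w_b(z_t)(q_{a_t}+z_{t,a_t})+(D_bL_{\alpha,a_t})^\sharp(z_t)\mid\mathcal F_t\big].
$$

Equating the two gives $V(x_t)=\mathbb E[c_{b,\alpha}(z_t,a_t)+w_b(z_t)q_{a_t}\mid\mathcal F_t]$. Since the transition does not depend on $z_t$,
$$
q_{a_t}=\mathbb E[r(x_t,a_t)+\gamma V(x_{t+1})\mid\mathcal F_t,z_t,a_t].
$$
Substituting this proves the lemma. ∎

### A.4 Auxiliary Lemma on the Imitated Bonus

**Lemma 6.** *Let Assumption 2 hold.*

1. *There are $0<c_0\le c_1$, depending only on the design constants, such that $c_0\le\partial_\beta h_*(x,\beta)\le c_1$ for all $x,\beta$.*
2. *For every $\eta'>0$ there are $(M,m)$, depending only on $\eta'$ and the design constants, such that for all $x$, $\beta$ and $b\in\mathcal A$,*
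$$
\sum_a|p_b(a\mid x)-\mathbf 1\{a=b\}|\le\eta',\qquad|\partial_\beta h_b(x,\beta)|\le\eta' .
$$

*Proof.* All quantities depend on $x$ only through $q=Q(x,\cdot)\in[-B,B]^K$.

*Claim 1.* In the Gumbel and Gaussian cases respectively, $\partial_\beta h_*$ equals
$$
\sum_a\int_0^\infty\mathbb E_z\big[\pi_a(q+z+ve_a)-\pi_a(q+z)\big]\,\partial_\beta n_\beta(v)\,dv
\qquad\text{and}\qquad
2\beta\sum_a\mathbb E_z\,\partial_a\pi_a(q+z).
$$
In the first expression, the bracket lies in $(0,\min(1,v/\alpha_0)]$. The second is positive by Lemma 2, since $W(q)>\max_aq_a$ for every $q$. By dominated convergence, both expressions are continuous in $(q,\alpha,\beta)$. This triple ranges over a compact set, which proves the claim.

*Claim 2.* Let
$$
\tau(M)=\mathbb P\big(2B+2|z|_\infty+2\alpha_1|\varepsilon|_\infty\ge M\big).
$$
This function decreases to zero, and $1-\mathbb E_z\pi_b(q+z+Me_b)\le\tau(M)$. With the exact shift $S^{Me_b}$ in the role of $D_b$, the first quantity in claim 2 is therefore at most $2\tau(M)$.

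In the Gumbel case $D_b$ is the exact shift. For every $a$ and $v>0$,
$$
0\le\mathbb E_z\big[\pi_a(q+z+Me_b+ve_a)-\pi_a(q+z+Me_b)\big]\le\min\{v/\alpha_0,\ \tau(M-v)\}.
$$
Integrate against $\sup_\beta\partial_\beta n_\beta(v)$. Dominated convergence shows that $\partial_\beta h_b\to0$ uniformly as $M\to\infty$.

In the Gaussian case, $\mathbb E\varepsilon_a=0$ lets us subtract $\mathbf 1\{a=b\}$ from the indicator in (7). Cauchy–Schwarz then gives
$$
|\mathbb E_z\,\partial_a\pi_a(q+z+Me_b)|\le\sqrt{\tau(M)}/\alpha_0 .
$$
Fix $M$ so that both bounds of claim 2 hold with $\eta'/2$ for the exact shift. For $F\in\{\pi_a,\partial_a\pi_a\}$, Taylor's theorem and (7) give
$$
\|D_bF-S^{Me_b}F\|_\infty\le\frac{M^{m+1}}{(m+1)!}\max(1,\alpha_0^{-m-2})\sqrt{(m+2)!}.
$$
This tends to zero as $m\to\infty$, so a large $m$ gives the claim. ∎

### A.5 Proof of Lemma 4

For $b\in\mathcal A\cup\{*\}$, define
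$$
\mathcal K_bF=\sum_ap_b(a\mid\cdot)\,\mathrm P_aF,\qquad \xi_b=\sum_ap_b(a\mid\cdot)\,\delta(\cdot,a)+h_b(\cdot,\beta)-h_b(\cdot,\alpha).
$$
By (3), $\mathbb E[w_b(z_t)F(x_{t+1})\mid\mathcal F_t]=\mathcal K_bF(x_t)$ for bounded $F$. By (3) and Lemma 3,
$$
\mathbb E\big[c_{b,\beta}(z_t,a_t)+w_b(z_t)\tilde r_t\mid\mathcal F_t\big]=(V-\gamma\mathcal K_bV+\xi_b)(x_t).
$$
By the tower property, the $j$-th term of (4) thus has conditional mean
$$
\gamma^j\,\mathcal K_{b_0}\cdots\mathcal K_{b_{j-1}}\big(V-\gamma\mathcal K_{b_j}V+\xi_{b_j}\big)(x_t).
$$

Lemma 5 allows us to sum these means. The terms containing $V$ telescope. Their remainder vanishes because $\mathcal K_*$ is a Markov kernel and at most $k+1$ other bounded operators occur. Hence, for any $(M,m,k)$,
$$
\mathbb E[U_t^b\mid\mathcal F_t]=V(x_t)+\sum_{j\ge0}\gamma^j\,\mathcal K_{b_0}\cdots\mathcal K_{b_{j-1}}\xi_{b_j}(x_t). \tag{8}
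$$

Let $\bar\gamma=(1+\gamma)/2$. Choose $\eta'>0$ and $k$ such that
$$
\gamma(1+\eta')\le\bar\gamma,\qquad\frac{\eta'+(1+c_1)\bar\gamma^k}{1-\bar\gamma}\le\frac\eta2 ,
$$
and take $(M,m)$ from Lemma 6. Every $\gamma\mathcal K_b$ then has norm at most $\bar\gamma$ on bounded functions. Moreover,
$$
\|\xi_b-\delta(\cdot,b)\|_\infty\le\eta'\Delta\quad(b\in\mathcal A),\qquad\|\xi_*\|_\infty\le(1+c_1)\Delta .
$$

Assumption 1 gives $\delta(\cdot,a^A)=0$. The $j$-th term of (8) is therefore at most $\bar\gamma^j\eta'\Delta$ in absolute value for $1\le j\le k$, and at most $\bar\gamma^j(1+c_1)\Delta$ for $j>k$.

It follows that $\mathbb E[U_t^b\mid\mathcal F_t]-V(x_t)$ is within $\eta\Delta/2$ of $\delta(x_t,b)$ for $b\in\mathcal A$, and within $\eta\Delta/2$ of $\xi_*(x_t)$ for $b=*$. Subtracting the case $b=a^A$ gives (5) and (6). ∎

## B Proof of Theorem 1

**Step 1: a representation of the reward.** As $v\to\infty$, dominated convergence gives
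$$
W(q+ve_c)-q_c-v\to\alpha\,\mathbb E\varepsilon_c=0 .
$$
The derivative of the left side in $v$ is $\pi_c(q+ve_c)-1$. Writing $\pi_c^y(x)=\pi_c(Q(x,\cdot)+y)$, we obtain
$$
O_c(x):=V(x)-Q(x,c)=\mathbb Ez_c+\mathbb E_z\int_0^\infty\big(1-\pi_c^{z+ve_c}(x)\big)\,dv . \tag{9}
$$
By (1), $V=O_c+r(\cdot,c)+\gamma\mathrm P_cV$ for every $c$. Solving this at $c=a^A$ and substituting at $c=a$ gives
$$
r(\cdot,a)=(I-\gamma\mathrm P_a)\sum_{j\ge0}\gamma^j\mathrm P_{a^A}^jO_{a^A}-O_a . \tag{10}
$$

**Step 2: the data determine the response to every bonus.** Let $\chi$ be a bounded function of the observed history up to $s_t$. Let $\mathcal K^y=\sum_a\pi_a^y\,\mathrm P_a$, and define
$$
\Phi(y_0,\dots,y_j)=\mathbb E\big[\chi\cdot\mathcal K^{y_0}\cdots\mathcal K^{y_{j-1}}\pi_c^{y_j}(x_t)\big].
$$
By the independence conditions of Section 2, $\Phi$ is a version of
$$
\mathbb E\big[\chi\,\mathbf 1\{a_{t+j}=c\}\mid z_t=y_0,\dots,z_{t+j}=y_j\big].
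$$
It is continuous because the shocks have a density. In the first class, the law of the data therefore determines $\Phi$ everywhere.

In the second class, the law determines $\Phi$ on an open set. Each $\pi_a$ extends to a bounded holomorphic function on $\{|\operatorname{Im}q|_\infty<\alpha\}$:

- for Gumbel shocks, $|\sum_ae^{q_a/\alpha}|\ge\cos(1)\sum_ae^{\operatorname{Re}q_a/\alpha}$ on this set;
- for Gaussian shocks, the convolution formula gives $|\pi_a(q)|\le\exp(|\operatorname{Im}q|^2/(2\alpha^2))$.

Thus $\Phi$ is real analytic, and it is again determined everywhere.

**Step 3: conclusion.** Since $Q$ is bounded, $\mathcal K^{Me_b}\to\mathrm P_b$ in operator norm as $M\to\infty$. The data therefore determine
$$
\mathbb E\big[\chi\cdot\mathrm P_{b_0}\cdots\mathrm P_{b_{j-1}}\pi_c^y(x_t)\big]
$$
for all actions $b_0,\dots,b_{j-1},c$ and all $y$.

The integrand in (9) is nonnegative and $O_c$ is bounded. By Fubini's theorem, the same expectations with $O_c$ in place of $\pi_c^y$ are determined. By (10), so is $\mathbb E[\chi\,r(x_t,a)]$. As $\chi$ was arbitrary, the theorem follows. ∎

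## C Proof of Theorem 2

*(a)* Apply Lemma 4 with accuracy $\eta/(3(R+\alpha_1))$, trial reward $\tilde r=0$ and $\beta=\alpha_0$. Then $\delta=-r$ and $\Delta\le R+\alpha_1$. So the conditional mean of $-Z_t^b$ is within $\eta/3$ of $r(x_t,b)$. Since $\tilde r=0$, this variable depends only on bonuses and actions.

Let $C_1=2\|H\|_2^{k+2}/(1-\gamma)$. By Lemma 5, dropping the terms $j\ge\ell$ changes the conditional mean by at most $C_1\gamma^\ell$. The remaining sum has conditional second moment at most $C_1^2$. Clipping it to $[-C_2,C_2]$ therefore changes the mean by at most $C_1^2/C_2$. Choose $\ell$ and $C_2$ so that each change is at most $\eta/3$, and let $Y_t^b$ be the result.

*(b)* For every $\rho\in\mathcal R$, the definition of $\hat r$ gives
$$
\|\hat r-r\|_T^2\le\|\rho-r\|_T^2+2\langle\hat r-\rho,\ Y-r\rangle_T .
$$
The bias of the labels contributes at most $4R\eta$ to the last term.

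For fixed $\rho,\rho'\in\mathcal R$, consider
$$
\frac1K\sum_b(\rho'-\rho)(s_t,b)\big(Y_t^b-\mathbb E[Y_t^b\mid\mathcal F_t]\big).
$$
This variable is bounded by $4RC_2$, is $\mathcal F_{t+\ell}$-measurable, and has mean zero given $\mathcal F_t$. These variables therefore form a martingale difference sequence along each residue class of $t$ modulo $\ell$. Azuma's inequality, with a union bound over the $\ell$ classes and the $|\mathcal R|^2$ pairs, gives the stated bound. ∎

## D Theoretical Results for Theorem 3

### D.1 Auxiliary Lemma for Theorem 3

**Lemma 7.** *Let $X_{t,j}$ be $\mathcal F_{t+j+1}$-measurable random vectors with $\|X_{t,j}\|_{L^2}\le C_1\gamma^j$. Then*
$$
\Big\|\frac1T\sum_{t<T}\sum_{j\ge0}\big(\mathbf 1\{t+j<T\}X_{t,j}-\mathbb E[X_{t,j}\mid\mathcal F_t]\big)\Big\|_{L^2}\le\frac{2C_1}{(1-\gamma)^2\sqrt T}.
$$

*Proof.* Fix $j$. The variables $X_{t,j}-\mathbb E[X_{t,j}\mid\mathcal F_t]$ have norm at most $C_1\gamma^j$, and they are orthogonal when their time indices differ by more than $j$. Their sum over $t<T$ thus has norm at most $C_1\gamma^j\sqrt{(2j+1)T}$. The indicator removes at most $j$ terms, of total norm at most $jC_1\gamma^j$.

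Now sum over $j$, using $\sqrt{2j+1}+j\le2j+1$ and $\sum_j(2j+1)\gamma^j\le2/(1-\gamma)^2$. ∎

### D.2 Proof of Theorem 3

Take $c_0$ from Lemma 6; it does not depend on $(M,m,k)$. Set
$$
\Lambda=\frac1\lambda+\frac{1+1/\lambda}{c_0},\qquad\eta=\frac1{2K\Lambda},
$$
and take $(M,m,k)$ from Lemma 4. Define $\bar g$ like $\hat g$, with each $\hat Z_t^b$ replaced by $\mathbb E[Z_t^b\mid\mathcal F_t]$.

**Step 1: the conditional moments locate the truth.** For the trial reward $\theta^\top\phi$ we have $\delta=(\theta-\theta^*)^\top\bar\phi$. Hence
$$
\Delta\le\bar\Delta:=|\theta-\theta^*|+|\beta-\alpha| .
$$
In particular, Lemma 4 gives $\bar g(\theta^*,\alpha)=0$.

By (5), the first block of $\bar g$ is within $K\eta\bar\Delta$ of $\Sigma_T(\theta-\theta^*)$. On the event $\sigma_{\min}(\Sigma_T)\ge\lambda$, this implies
$$
\lambda|\theta-\theta^*|\le|\bar g|+K\eta\bar\Delta .
$$

By Lemma 6, the numbers $h_*(x_t,\beta)-h_*(x_t,\alpha)$ all have the same sign and have magnitude at least $c_0|\beta-\alpha|$. Averaging (6) over $t$ gives
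$$
c_0|\beta-\alpha|\le|\bar g|+|\theta-\theta^*|+\eta\bar\Delta .
$$

The last two displays give $\bar\Delta\le\Lambda(|\bar g|+K\eta\bar\Delta)$. By the choice of $\eta$, on the same event,
$$
|\theta-\theta^*|+|\beta-\alpha|\le2\Lambda\,|\bar g(\theta,\beta)|\qquad\text{for all }(\theta,\beta). \tag{11}
$$

**Step 2: the sample moments are uniformly close.** By (4), we can write
$$
\hat g(\theta,\beta)-\bar g(\theta,\beta)=A_0(\beta)+A_1\theta
$$
for a random vector $A_0(\beta)$ and a random matrix $A_1$. Thus
$$
\Xi:=\sup_{\theta,\beta}|\hat g-\bar g|\le|A_0(\alpha_0)|+\int_{\alpha_0}^{\alpha_1}|A_0'(\beta)|\,d\beta+R\,\|A_1\|_{\mathrm F}.
$$

Each of $A_0(\alpha_0)$, $A_0'(\beta)$ and $A_1$ has the form treated in Lemma 7. The envelope $H$ justifies differentiating under the conditional expectations. Since $|\phi|,|\psi|\le1$, the argument for Lemma 5(3) shows that $C_1=2(K+1)\|H\|_2^{k+2}$ works in all three cases. Minkowski's inequality gives
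$$
\|\Xi\|_{L^2}\le\frac{2C_1(1+\alpha_1+R)}{(1-\gamma)^2\sqrt T}. \tag{12}
$$

**Step 3: conclusion.** By the definition of the estimator,
$$
|\bar g(\hat\theta,\hat\alpha)|\le|\hat g(\hat\theta,\hat\alpha)|+\Xi\le|\hat g(\theta^*,\alpha)|+\Xi\le2\Xi .
$$
By (11), the error is at most $4\Lambda\Xi$ on the event $\sigma_{\min}(\Sigma_T)\ge\lambda$. The theorem follows from (12), since $\Lambda$ and $C_1$ depend only on $\lambda$ and the design constants. ∎

## E Proof of Theorem 4

The actions are $0=a^A$ and $1$. Both constructions repeat a cycle of fixed length that ends in one of two observed states, *good* or *bad*. From there a fresh cycle starts, whatever the action.

Action $1$ pays $\theta_1$ in the first state of the cycle and $\theta_2>0$ in the good state. All other rewards are zero. The features are the two corresponding indicators, and $\psi=\phi$. Let
$$
\Gamma=\gamma\big(V(\text{good})-V(\text{bad})\big)=\gamma\,\mathbb E_z\big[W((0,\theta_2)+z)-W(z)\big]>0 .
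$$
This number does not depend on $\theta_1$ or on the earlier transitions in the cycle.

### E.1 No Instrument

The cycle has length two. Its first state carries a hidden type $+$ or $-$, each with probability $1/2$. Choose $c>0$ so that $Q$-differences of $c$ and $-c$ give action $1$ probabilities $3/4$ and $1/4$. This is possible because $\varepsilon_1-\varepsilon_0$ is symmetric with a continuous distribution.

Take $\theta_2$ so large that $\Gamma\ge\max(4c,6C)$. For $|\theta_1|\le C$, let the probability of reaching the good state be as follows.

| | type $+$ | type $-$ |
|---|---|---|
| action $0$ | $\frac12+\frac{3\theta_1}{2\Gamma}$ | $\frac12-\frac{\theta_1}{2\Gamma}$ |
| action $1$ | $\frac12+\frac{\theta_1+2c}{2\Gamma}$ | $\frac12-\frac{3\theta_1+2c}{2\Gamma}$ |

All entries lie in $[0,1]$. The $Q$-difference for a type is $\theta_1$ plus $\Gamma$ times the difference of the entries in its column. This equals $c$ for type $+$ and $-c$ for type $-$.

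Each action is therefore observed with probability $1/2$. The good state follows action $0$ with probability $1/2$, and follows action $1$ with probability $1/2+c/(2\Gamma)$. Behavior in the good and bad states depends only on $\theta_2$. So the law of the data does not depend on $\theta_1$. ∎

### E.2 Bounded Instrument with Gumbel Shocks

The argument shows that a range condition for regular estimation fails, in the spirit of van der Vaart (1991).

Measure utility in units of $\alpha$, so that $\alpha=1$, and take $\theta_2=R/2$. Let $\sigma$ be the logistic function. Let $y$ be the bonus of action $1$ minus that of action $0$, so that $|y|\le y_0$ for some $y_0$.

**Step 1: the models.** The cycle has length three. In its first state, action $0$ leads to an idle state and then to the bad state. Action $1$ leads to a middle state with a hidden type $u$, drawn from a law $\mu$ on $I=[-\Gamma/4,\Gamma/4]$. From the middle state, the good state has probability $1/2$ under action $0$ and $1/2+u/\Gamma$ under action $1$.

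The $Q$-difference in the middle state is $u$. With $G(u)=\mathbb E_y\log(1+e^{u+y})$, the $Q$-difference in the first state is
$$
\theta_1+\gamma\Big(\frac\Gamma2+\int G\,d\mu-G(0)\Big). \tag{13}
$$

**Step 2: a direction that is hard to detect.** For a finite signed measure $\nu$ on $I$ with total mass zero, let
$$
N(\nu)=\sup_{|y|\le y_0}\max\Big\{\Big|\int\sigma(u+y)\,\nu(du)\Big|,\ \Big|\int u\,\sigma(u+y)\,\nu(du)\Big|\Big\}.
$$
We claim that no constant $C'$ satisfies $|\int G\,d\nu|\le C'N(\nu)$ for all such $\nu$.

Suppose one does. Then $\int G\,d\nu$ is a bounded linear functional of the pair of continuous functions of $y$ that appear in $N(\nu)$. By the Hahn–Banach and Riesz theorems, this functional is represented by finite signed measures $\omega_1,\omega_2$ on $[-y_0,y_0]$. Taking $\nu$ to be a difference of two point masses gives
$$
G(u)=\text{const}+F_1(u)+uF_2(u)\quad(u\in I),\qquad F_i(u):=\int\sigma(u+y)\,\omega_i(dy).
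$$

All terms are real analytic, so the identity holds on $\mathbb R$. On the half-plane $\operatorname{Re}u<-y_0$, the functions $G,F_1,F_2$ are holomorphic and $2\pi i$-periodic, and the identity extends there. Comparing $u$ with $u+2\pi i$ shows that $F_2=0$ on this half-plane, and hence on $\mathbb R$. Then $G$ is bounded on $\mathbb R$. This contradicts $G(u)\to\infty$ as $u\to\infty$, and proves the claim.

**Step 3: two close models.** Fix $C$, and let $C'$ be large. By Step 2, there is $\nu$ with total mass zero, $|\nu|(I)=1$ and $|\int G\,d\nu|>C'N(\nu)$. Put
$$
\iota=\frac{3C}{\gamma\,|\int G\,d\nu|\,\sqrt T},
$$
and compare the models
$$
(\mu,\theta_1)=(|\nu|,\ 0)\qquad\text{and}\qquad(\mu,\theta_1)=\Big(|\nu|+\iota\nu,\ -\gamma\iota\int G\,d\nu\Big).
$$
Both are valid for large $T$, and their parameters differ by $3C/\sqrt T$.

By (13), the two models behave identically in the first state. They differ only in the joint law, given $y$, of the middle action and the state that follows it. The four probabilities of that law are bounded below by a positive constant independent of $\nu$. They differ between the models by at most $(1/2+1/\Gamma)\,\iota N(\nu)$.

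Bounding the Kullback–Leibler divergence of each cycle by its chi-square divergence, we find that the divergence between the two laws of $\mathbb X$ is at most
$$
C_2\,T\iota^2N(\nu)^2\le\frac{9C_2C^2}{\gamma^2C'^2},
$$
where $C_2$ does not depend on $\nu$. For large $C'$ this is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Every estimator therefore has error above $C/\sqrt T$ with probability at least $3/8$ in one of the two models.

**Step 4: the rank condition.** The matrix $\Sigma_T$ is diagonal, and its entries are the frequencies of the first state and of the good state. Since $G$ is $1$-Lipschitz, (13) is nonnegative in both models. Each of the independent cycles thus reaches the good state with probability at least $\sigma(-y_0)/4$.

With $\lambda=\sigma(-y_0)/24$, the event $\sigma_{\min}(\Sigma_T)\ge\lambda$ has probability tending to one in both models. Together with Step 3, this gives the bound $1/3$ for all large $T$. ∎
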